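# The Risk of Bootstrap Smoothing in Normal Regression: Exact Oracle Inequalities for $C_p$ With Penalty Three

Claude

*Autonomous unpublished manuscript*

Bootstrap smoothing, or bagging, removes the jumps from an estimator chosen by model selection. We ask whether it also makes the estimator more accurate. The setting is least squares on any list of $M$ linear models, with normal errors of known variance $\sigma^2$, the parametric bootstrap, and total squared error. For every selection rule, the smoothed risk equals the average risk of the selected models minus the expected bootstrap variance between their fits, up to an error controlled by that variance and the entropy of the selection frequencies. If $C_p$ charges $3\sigma^2$ per parameter in the bootstrap replications, instead of $2\sigma^2$, the smoothed risk exceeds that of the best model by at most $53\sigma^2\log M$. No other constant penalty gives a bound of this form. For nested models the excess is at most a constant times $\sigma^2$. Wherever ordinary $C_p$ loses $\Delta$ to the best model, the smoothed estimator beats that model by at least $c\Delta^2/(\sigma^2\log M)-C\sigma^2\log M$, for absolute positive constants $c$ and $C$. A variant with the same upper bounds needs only two bootstrap replications.

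KEY WORDS: Aggregation; Bagging; Bootstrap weights; $C_p$; Model averaging; Oracle inequality.

## 1. INTRODUCTION

An estimate chosen by model selection jumps when the data cross from one model's region into another's. Efron (2014) averaged such estimates over bootstrap samples and gave a formula for the standard error of the average. In the discussion, Hjort (2014) raised a prior question: does the average improve on the estimate it replaces? His one-parameter example showed gains at some parameter values and losses at others. Here we answer the question for normal linear regression with known variance, under total squared error.

An example shows what is at stake. Take $n$ orthonormal regressors in $\mathbb R^n$, each with coefficient $\sigma$, and the $n+1$ nested models that use the first $0,1,\dots,n$ of them. Every model has risk $n\sigma^2$. No way of choosing one model, even with the true mean in hand, has risk below $(n-2\sqrt{2n})\sigma^2$. The smoothed $C_p$ estimator of Section 4 has risk below $0.8\,n\sigma^2$ for large $n$.

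The explanation is a general formula. In the bootstrap replications, raise the $C_p$ penalty from 2 to 3. Let $R_{\min}$ be the risk of the best model on the list, $V$ the expected bootstrap variance between the selected fits, and $H$ the expected entropy of the selection frequencies. Then, for every finite list of linear models and every true mean, the smoothed estimator $\tilde\mu$ has risk $R(\tilde\mu)$ satisfying

$$\big|R(\tilde\mu)-(R_{\min}-V)\big|\le 12\sigma\sqrt{VH}+17\sigma^2H. \tag{1.1}$$

Selection errors cost an amount of order $\sqrt V$, while averaging recovers $V$ itself. So the smoothed estimator is never much worse than the best model, and it is better when selection is very unstable.

Section 2 defines the estimators. Section 3 computes their risk for an arbitrary selection rule. Section 4 proves (1.1), derives oracle inequalities from it, and shows that the penalty must be 3. Section 5 compares smoothing with selection. Lower bounds, nonnormal errors, unknown variance, and one deferred proof are in Section 6.

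Bagging is due to Breiman (1996). Its risk has been calculated for particular estimators by Bühlmann and Yu (2002), Buja and Stuetzle (2006), and Patil, Du, and Kuchibhotla (2023). Larsen (2023) proved it optimal for noiseless classification. Maillard, Arlot, and Lerasle (2021) gave oracle inequalities for averaged hold-out selection. Song, Zou, and Wan (2024) proved asymptotic optimality for a different procedure, which minimizes a bootstrap criterion over the weights. The tendency of bootstrap samples to favor large models was pointed out by Steck and Jaakkola (2003) and by Wagenmakers, Farrell, and Ratcliff (2004). Our change from 2 to 3 is the correction of Steck and Jaakkola, written for $C_p$. We know of no earlier exact oracle inequality for the resulting estimator.

The benchmarks come from the theory of aggregation. For nested models, $C_p$ selection exceeds $R_{\min}$ by $O(\sigma\sqrt{R_{\min}}+\sigma^2)$ (Kneip 1994). Exponential weights exceed it by at most $4\sigma^2\log M$ on any list (Leung and Barron 2006). $Q$-aggregation attains the same order with high probability (Dai et al. 2014; Bellec 2018). Bellec and Yang (2020) reduced its remainder to $O\{\sigma^2(1+\log q)\}$ for a union of $q$ ordered families. These methods were designed for the purpose, and they compute weights over the whole list. The idea that averaging distant near-minimizers pays for selection error is also central to Audibert (2007) and Lecué and Mendelson (2009).

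For least squares fits, our results add three things to those bounds. The risk is determined from both sides, and is shown to fall below $R_{\min}$ wherever $C_p$ does badly. The number of models is replaced by a local count, so that choosing $k$ polynomial degrees in a well-conditioned design costs $O(k\sigma^2)$ however large the degrees may be. And two runs of an ordinary selection routine are enough. Our constants are larger than Leung and Barron's, and our bounds hold in expectation only.

## 2. PARAMETRIC BOOTSTRAP SMOOTHING

We observe

$$y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I), \tag{2.1}$$

with $\sigma$ known and $\mu\in\mathbb R^n$ arbitrary. Model $m$, for $m=1,\dots,M$ with $M\ge2$, is a linear subspace of dimension $d_m$ with orthogonal projection $P_m$. None of the models need be correct. The risk of an estimator $s$ is $R(s)=E\|s-\mu\|^2$. The least squares fits $P_my$ have risks

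$$R_m=\|(I-P_m)\mu\|^2+\sigma^2d_m,\qquad R_{\min}=\min_mR_m. \tag{2.2}$$

We call $R(s)-R_{\min}$ the *regret* of $s$.

A *selection rule* is a measurable map $m(\cdot)$ from $\mathbb R^n$ to $\{1,\dots,M\}$. A bootstrap replication is

$$y^*=y+Z,\qquad m^*=m(y^*), \tag{2.3}$$

where $Z$ is an independent copy of $\epsilon$. Suppose all models lie within one full model and the rule depends only on the full-model fit, as $C_p$ does. Then (2.3) gives the same estimators as Efron's full-model bootstrap.

Write $E_*$ for expectation given $y$. The selection frequencies and the averaged projection are

$$\hat p_m=\Pr\{m^*=m\mid y\},\qquad A=\sum_m\hat p_mP_m.$$

There are two natural ways to smooth:

$$\tilde\mu=E_*\{P_{m^*}y^*\},\qquad \tilde\mu^\circ=Ay. \tag{2.4}$$

The first is Efron's ideal smoothed estimate. The second uses the frequencies as weights on the original fits, following Buckland, Burnham, and Augustin (1997). Its version with $B$ independent replications is

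$$\tilde\mu^\circ_B=\frac1B\sum_{b=1}^BP_{m_b^*}\,y. \tag{2.5}$$

By a *smoothed estimator* we mean $\tilde\mu$, $\tilde\mu^\circ$, or $\tilde\mu_B^\circ$ with $B\ge2$.

Two summaries of the bootstrap output will matter, the variance between fits and the entropy of the frequencies:

$$\hat V=\sum_m\hat p_m\|P_my-Ay\|^2,\qquad \hat H=\sum_m\hat p_m\log\frac1{\hat p_m}. \tag{2.6}$$

Put $V=E\hat V$ and $H=E\hat H$, so that $H\le\log M$. Given $y$, (2.5) has mean $Ay$ and total variance $\hat V/B$. Hence

$$R(\tilde\mu_B^\circ)=R(\tilde\mu^\circ)+V/B. \tag{2.7}$$

Finally, let

$$\bar R=\sum_m\Pr\{m^*=m\}\,R_m. \tag{2.8}$$

This is the risk we would incur if the model were drawn from the distribution of $m^*$ but independently of the data.

All proofs take $\sigma=1$, which is only a change of scale. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms.

## 3. RISK OF THE SMOOTHED ESTIMATES

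The first theorem assumes nothing about how the model is chosen.

**Theorem 1.** Under (2.1), for every list of models, every selection rule, and every $\mu$,

$$\big|R(\tilde\mu)-(\bar R-V)\big|\le9\sigma\sqrt{VH}+17\sigma^2H, \tag{3.1}$$

$$\big|R(\tilde\mu^\circ)-(\bar R-V)\big|\le2\sigma\sqrt{VH}+5\sigma^2H. \tag{3.2}$$

Maximizing over $V$ gives $R(\tilde\mu)\le\bar R+38\sigma^2H$. After smoothing, the cost of using the same data to select and to fit is at most a multiple of the entropy. The dimensions of the models do not enter this cost.

The proof occupies the rest of the section. It rests on an exact identity and two bounds for its terms. Abbreviate $P=P_{m^*}$ and $d=d_{m^*}$, and define

$$e=E_*\{PZ\},\qquad Q=E\{\langle Z,PZ\rangle-d\},\qquad a=E\langle Z,Py\rangle.$$

Also let $X_m=\|P_my^*\|^2-\|P_m\mu\|^2-2d_m$, which has mean zero for each fixed $m$.

**Lemma 1.** For every selection rule,

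$$R(\tilde\mu^\circ)=\bar R-V+Q, \tag{3.3}$$

$$R(\tilde\mu)=\bar R-V+3Q-2E\langle(I-A)y,e\rangle+E\|e\|^2, \tag{3.4}$$

$$EX_{m^*}=4a. \tag{3.5}$$

*Proof.* Exchanging $\epsilon$ and $Z$ leaves their joint distribution unchanged, and it leaves $P$ unchanged. Thus $E\langle\epsilon,P\epsilon\rangle=E\langle Z,PZ\rangle$ and

$$E\|Py-\mu\|^2=E\|(I-P)\mu\|^2+E\langle\epsilon,P\epsilon\rangle=\bar R+Q.$$

Since $E_*\|Py-\mu\|^2=\|Ay-\mu\|^2+\hat V$, this proves (3.3).

Put $J=E\langle\epsilon,PZ\rangle=E\langle\epsilon,e\rangle$. We have $\tilde\mu=Ay+e$ and $Ay-\mu=\epsilon-(I-A)y$, so

$$R(\tilde\mu)=R(\tilde\mu^\circ)+2J-2E\langle(I-A)y,e\rangle+E\|e\|^2. \tag{3.6}$$

Expanding $X_{m^*}$ and using the exchange again,

$$EX_{m^*}=4E\langle Z,P\mu\rangle+2Q+2J=4a+2Q-2J. \tag{3.7}$$

Normality enters only now. The vector $\epsilon-Z$ is $\mathcal N(0,2I)$ and is independent of $y^*$, the fact behind randomized data splitting (Rasines and Young 2023). Therefore

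$$2Ed=E\langle\epsilon-Z,P(\epsilon-Z)\rangle=2(Q+Ed)-2J.$$

So $J=Q$, and (3.4) and (3.5) follow. $\square$

We will use a standard bound. If $g$ is standard normal, $D$ is symmetric, and $2|t|\,\|D\|_{\rm op}<1$, then

$$\log E\exp\big[t\{\langle b,g\rangle+\langle g,Dg\rangle-\operatorname{tr}D\}\big]\le\frac{t^2(\|b\|^2/2+\|D\|_F^2)}{1-2|t|\,\|D\|_{\rm op}}. \tag{3.8}$$

This follows by diagonalizing $D$ and using $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$.

Define

$$\hat W=\sum_m\hat p_m\|P_m-A\|_F^2,\qquad W=E\hat W,\qquad U=W+E\|(P-A)\mu\|^2.$$

The next lemma is an entropy bound on selection bias of the kind given by Russo and Zou (2020), applied conditionally on $y$.

**Lemma 2.** If the vectors $v_m$ depend only on $y$, then

$$|E_*\langle Z,v_{m^*}\rangle|\le\Big(2\hat H\sum_m\hat p_m\|v_m\|^2\Big)^{1/2}. \tag{3.9}$$

Moreover, $\|e\|^2\le2\hat H$ and $|Q|\le2\sqrt{WH}+2H$.

*Proof.* For any functions $f_m$, Jensen's inequality on the event $\{m^*=m\}$ gives

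$$E_*\{f_m(Z)\mid m^*=m\}\le\log E_*e^{f_m(Z)}+\log(1/\hat p_m).$$

Average this with weights $\hat p_m$. Taking $f_m=\pm t\langle Z,v_m\rangle$ and optimizing over $t>0$ proves (3.9). Taking $v_m=P_mu$ in (3.9), for unit vectors $u$, gives the bound on $e$.

Next take $f_m=\pm t\{\langle Z,D_mZ\rangle-\operatorname{tr}D_m\}$ with $D_m=P_m-A$, so that $\|D_m\|_{\rm op}\le1$. The part involving $A$ has conditional mean zero. By (3.8),

$$|Q|\le\frac{tW}{1-2t}+\frac Ht\qquad(0<t<1/2).$$

The infimum of the right side is $2\sqrt{WH}+2H$. $\square$

The gain in (3.3) is $V$, while the bound on $Q$ involves $W$. Connecting them takes some care, because the models being compared depend on $y$.

**Lemma 3.** $\sqrt W\le\sqrt U\le\sqrt V+\sqrt{2H}$.

*Proof.* For fixed models $j$ and $k$, put $D=P_j-P_k$ and

$$\rho_{jk}^2=E\|Dy\|^2=\|D\mu\|^2+\|D\|_F^2. \tag{3.10}$$

The eigenvalues $\delta_i$ of $D$ lie in $[-1,1]$. Let $\nu_i$ be the coordinates of $\mu$ in its eigenbasis. For $t>0$,

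$$\log Ee^{-t\|Dy\|^2}=-\sum_i\Big\{\frac12\log(1+2t\delta_i^2)+\frac{t\delta_i^2\nu_i^2}{1+2t\delta_i^2}\Big\}\le-\frac{t\rho_{jk}^2}{1+2t}. \tag{3.11}$$

Now let $m'$ and $m''$ be two bootstrap selections, independent given $y$. Then $E\rho^2_{m'm''}=2U$ and $E\|(P_{m'}-P_{m''})y\|^2=2V$. Write $\mathcal I$ for mutual information. The variational inequality for relative entropy, applied with (3.11), gives

$$\frac{2tU}{1+2t}-2tV\le\mathcal I\{y;(m',m'')\}\le2\,\mathcal I(y;m^*). \tag{3.12}$$

The last step uses conditional independence.

The conditional entropy of $m^*$ given $\epsilon$ is $H$. Since $\epsilon$ and $Z$ are independent, and $m^*$ is symmetric in them,

$$H\ge\mathcal I(m^*;Z\mid\epsilon)\ge\mathcal I(m^*;Z)=\mathcal I(m^*;\epsilon).$$

So (3.12) yields $U\le(1+2t)(V+H/t)$. The infimum over $t$ is $(\sqrt V+\sqrt{2H})^2$. $\square$

*Proof of Theorem 1.* Lemmas 2 and 3 give

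$$|Q|\le2\sqrt{VH}+(2+2\sqrt2)H, \tag{3.13}$$

and (3.2) follows from (3.3).

Because $P$ is idempotent, $P(I-A)y=P(P-A)y$. Hence

$$\langle(I-A)y,e\rangle=E_*\langle Z,P(P-A)y\rangle. \tag{3.14}$$

By (3.9) and the Cauchy–Schwarz inequality, the expectation of (3.14) is at most $\sqrt{2VH}$ in absolute value. The remainder in (3.4) is therefore bounded by $(6+2\sqrt2)\sqrt{VH}+(8+6\sqrt2)H$. This proves (3.1). $\square$

## 4. SMOOTHING THE $C_p$ CRITERION

Theorem 1 tells us to use a rule with small $\bar R$. Consider the rules

$$m(y^*)=\arg\min_m\big\{\|y^*-P_my^*\|^2+\lambda\sigma^2d_m\big\}, \tag{4.1}$$

with ties broken in any fixed way. Mallows' $C_p$ has $\lambda=2$. But $y^*$ has variance $2\sigma^2I$ about $\mu$, and the criterion has expectation

$$R_m+(\lambda-3)\sigma^2d_m+2n\sigma^2.$$

It is unbiased for differences between the $R_m$ when $\lambda=3$.

**Theorem 2.** Under (2.1), use rule (4.1) with $\lambda=3$. Then (1.1) holds for every list of models and every $\mu$. Moreover, every smoothed estimator $s$ satisfies

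$$R(s)\le R_{\min}+53\sigma^2H\le R_{\min}+53\sigma^2\log M. \tag{4.2}$$

The inequality is *exact* in the sense that $R_{\min}$ has coefficient one, on both its bias and its variance terms. No estimator that selects a single model has this property, and the order $\log M$ cannot be improved; see Remark B.

*Proof.* We begin with bounds valid for any rule. Since $E_*\langle Z,Ay\rangle=0$, we have $a=E\langle Z,(P-A)y\rangle$, and (3.9) gives

$$|a|\le\sqrt{2VH}. \tag{4.3}$$

By (3.14), (3.9), and $\|4I-2P\|_{\rm op}\le4$,

$$4a-2E\langle(I-A)y,e\rangle=E\langle Z,(4I-2P)(P-A)y\rangle\le4\sqrt{2VH}.$$

Combine these with Lemma 1, (3.13), and (2.7). For $B\ge2$, including the ideal case $B=\infty$,

$$\begin{aligned}R(\tilde\mu)&\le(\bar R-4a)-V+12\sqrt{VH}+17H,\\ R(\tilde\mu_B^\circ)&\le(\bar R-4a)-V/2+8\sqrt{VH}+5H.\end{aligned} \tag{4.4}$$

Completing the square shows that every smoothed estimator satisfies

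$$R(s)\le(\bar R-4a)+\min\{53H,\ 69H-V/4\}. \tag{4.5}$$

With $\lambda=3$, rule (4.1) maximizes $\|P_my^*\|^2-3d_m=\|\mu\|^2-R_m+X_m$. Define

$$G=E\max_m\{R_{\min}-R_m+X_m\}. \tag{4.6}$$

Taking $m$ to be a best model shows that $G\ge0$. By (3.5),

$$\bar R-4a=R_{\min}-G. \tag{4.7}$$

Now (4.5) gives (4.2), and (4.4) gives the upper half of (1.1). The lower half follows from (3.1) and $\bar R\ge R_{\min}$. $\square$

Long lists are often cheaper than (4.2) suggests. Entropy can be large only if the selections spread over distant models, and then $V$ is large too. Define the *local number of models*

$$N=\max_j\sum_m\exp\{-c_0\|P_m-P_j\|_F^2\},\qquad c_0=1/2500. \tag{4.8}$$

It never exceeds $M$. We have not tried to optimize the constants.

**Corollary 1.** Under the conditions of Theorem 2, every smoothed estimator satisfies

$$R(s)\le R_{\min}+70\sigma^2\log N-V/8. \tag{4.9}$$

*Proof.* For each $j$, Gibbs' inequality gives

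$$\hat H\le\log N+c_0\sum_m\hat p_m\|P_m-P_j\|_F^2.$$

Averaging with weights $\hat p_j$ gives $\hat H\le\log N+2c_0\hat W$. Lemma 3 gives $W\le2V+4H$. Hence

$$(1-8c_0)H\le\log N+4c_0V, \tag{4.10}$$

which implies $69H\le70\log N+V/8$. By (4.5) and (4.7),

$$R(s)\le R_{\min}-G+70\log N-V/8. \tag{4.11}$$

Dropping $-G$ proves the corollary. $\square$

Here are two applications.

*One model per dimension.* Any two projections satisfy $\|P_m-P_j\|_F^2\ge|d_m-d_j|$. If the list has at most $q$ models of each dimension, then $N\le q(1+2/c_0)$, and the regret is at most $(600+70\log q)\sigma^2$. The case $q=1$ includes polynomial regression with any design and any maximum degree.

*Several degrees at once.* Let the models be spanned by sets $S$ of columns $x_i$ of a matrix whose Gram matrix has extreme eigenvalues $0<\gamma_-\le\gamma_+$. Put $\kappa=\gamma_+/\gamma_-$. Then $P_S\succeq\sum_{i\in S}x_ix_i^{\mathsf T}/\gamma_+$, and $\|(I-P_T)x_i\|^2\ge\gamma_-$ for $i\notin T$. Thus

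$$\|P_S-P_T\|_F^2=\operatorname{tr}\{(I-P_T)P_S\}+\operatorname{tr}\{(I-P_S)P_T\}\ge|S\,\triangle\,T|/\kappa.$$

Suppose the models are indexed by $k$ integer degrees, and $|S\triangle T|$ is at least the $\ell_1$ distance between the degree vectors. This holds for additive and for tensor-product series. Then $N\le(1+2\kappa/c_0)^k$, and the regret is $O\{k\sigma^2\log(2\kappa)\}$ whatever the maximum degree. For $k\ge2$, a bound that counts models or nested families grows with the logarithm of that degree.

For all-subsets regression one wants the price to depend on the size of the best model.

**Corollary 2.** Under (2.1), let $\sum_me^{-L_m}\le1$, and add $53\sigma^2L_m$ to criterion (4.1) with $\lambda=3$. Then every smoothed estimator satisfies

$$R(s)\le\min_m\{R_m+53\sigma^2L_m\}. \tag{4.12}$$

*Proof.* The rule now minimizes $R_m+53L_m-X_m$. By (3.5),

$$\bar R-4a+53EL_{m^*}\le\min_m\{R_m+53L_m\}.$$

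Gibbs' inequality gives $H\le EL_{m^*}$. Apply (4.5). $\square$

With $p$ regressors, take $L_S=\log\binom p{|S|}+(|S|+1)\log2$. Then (4.12) is a sparsity oracle inequality with leading constant one, valid for every design, of the type obtained with exponential weights by Rigollet and Tsybakov (2011). Here $\tilde\mu_2^\circ$ attains it with two penalized best-subset searches.

The change of penalty cannot be avoided.

**Theorem 3.** Under (2.1), take the two models $\{0\}$ and $\mathbb R^n$, and use rule (4.1) with a fixed $\lambda\ge0$, $\lambda\ne3$. Then every smoothed estimator satisfies

$$\liminf_{n\to\infty}\ \sup_\mu\frac{R(s)-R_{\min}}{n\sigma^2}\ge\min\{1,|\lambda-3|\}.$$

*Proof.* Let $\|\mu\|^2=\theta n$, so that the two risks are $\theta n$ and $n$. The larger model is selected when $\|y^*\|^2>\lambda n$, and $\|y^*\|^2/n\to\theta+2$ in probability.

If $\lambda<3$, choose $\max(0,\lambda-2)<\theta<1$. If $\lambda>3$, choose $1<\theta<\lambda-2$. In both cases the worse model is selected with probability tending to one, so $(\bar R-R_{\min})/n\to|1-\theta|$.

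Also $V=E\{\hat p_1\hat p_2\|y\|^2\}=o(n)$ by the Cauchy–Schwarz inequality, and $H\le\log2$. Theorem 1 and (2.7) show that the regret divided by $n$ tends to $|1-\theta|$. Let $\theta$ approach the end of its range away from 1. $\square$

## 5. SMOOTHING VERSUS SELECTION

We return to Hjort's question. Let $\hat m$ be the model chosen by ordinary $C_p$, with penalty 2, from the original data. Write

$$\hat\mu=P_{\hat m}y,\qquad\Delta=R(\hat\mu)-R_{\min}.$$

We also compare with a clairvoyant statistician, who knows $\mu$ and picks the fit closest to it. The resulting risk,

$$R_{\rm clair}=E\min_m\|P_my-\mu\|^2,$$

is a lower bound for every selection rule.

**Theorem 4.** Under (2.1), let $s$ be a smoothed estimator based on rule (4.1) with $\lambda=3$. For every list of models and every $\mu$,

$$R(s)\le R(\hat\mu)+70\sigma^2\log N-V/8, \tag{5.1}$$

$$R(s)\le R_{\rm clair}+220\sigma^2\log M-V/4, \tag{5.2}$$

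$$R(s)\le R_{\min}+C\sigma^2\log M-\frac{c\,\Delta^2}{\sigma^2\log M}, \tag{5.3}$$

where $c$ and $C$ are positive absolute constants.

For nested models, (5.1) says that smoothing never loses more than a fixed multiple of $\sigma^2$ to $C_p$. Inequality (5.3) says that it gains most where $C_p$ does worst. Once $\Delta$ is large compared with $\sigma^2\log M$, the smoothed estimator has negative regret, of size at least proportional to $\Delta^2/(\sigma^2\log M)$.

The proof compares selection at two noise levels. For a standard normal vector $g$, put

$$\ell_m(g)=2\langle P_m\mu,g\rangle,\qquad q_m(g)=\|P_mg\|^2-d_m,$$

and define

$$\Gamma(\alpha,\beta)=E\max_m\{R_{\min}-R_m+\alpha\ell_m(g)+\beta q_m(g)\}. \tag{5.4}$$

Then $\Gamma\ge0$. Taking $g=(\epsilon+Z)/\sqrt2$ shows that $G=\Gamma(\sqrt2,2)$.

**Lemma 4.** Both $\Gamma(4/3,5/3)$ and $\Gamma(0,-1)$ are at most $G+151\log M$.

Remark A gives the proof.

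*Proof of Theorem 4.* Take $g=\epsilon$. The model $\hat m$ attains the maximum in $\Gamma(1,1)$, and the loss of model $m$ is $R_m+q_m(\epsilon)$. Set

$$r=ER_{\hat m}-R_{\min},\qquad\bar\ell=E\ell_{\hat m}(\epsilon),\qquad\bar q=Eq_{\hat m}(\epsilon).$$

Then $\Gamma(1,1)=\bar\ell+\bar q-r$, and so

$$\Delta=r+\bar q=(\bar\ell+2\bar q)-\Gamma(1,1). \tag{5.5}$$

Using $\hat m$ in place of the maximizer in (5.4) gives

$$\Gamma(\alpha,\beta)\ge\alpha\bar\ell+\beta\bar q-r. \tag{5.6}$$

Let $g_1$ be standard normal with $\operatorname{cov}(g,g_1)=\theta I$, where $0\le\theta\le1$. Then

$$E\{\ell_m(g)\mid g_1\}=\theta\ell_m(g_1),\qquad E\{q_m(g)\mid g_1\}=\theta^2q_m(g_1).$$

By Jensen's inequality, $\Gamma(\alpha,\alpha^2)$ is nondecreasing in $\alpha\ge0$. This has two consequences. First, $\Gamma(1,1)\le G$. Second, by (5.6), $\alpha\bar\ell+\alpha^2\bar q$ is maximized over $[0,1]$ at $\alpha=1$, so $\bar\ell+2\bar q\ge0$. (This is the nonnegativity of excess degrees of freedom; see Tibshirani and Rosset 2019.) Therefore (5.5) gives $\Delta\ge-G$, and (5.1) follows from (4.11).

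Next, $R_{\rm clair}=R_{\min}-\Gamma(0,-1)$. Lemma 4, (4.5), and (4.7) give (5.2).

For the last claim, (5.6) gives

$$\Gamma(4/3,5/3)\ge\Gamma(1,1)+(\bar\ell+2\bar q)/3.$$

By (5.5) and Lemma 4, $\Delta\le3G+453\log M$. By (4.7) and (4.3), $G\le4a\le4\sqrt{2V\log M}$. Together with $\Delta\ge-G$, these yield

$$|\Delta|\le12\sqrt{2V\log M}+453\log M.$$

It follows that

$$\frac V4\ge\frac{\Delta^2}{2304\log M}-179\log M.$$

Substituting into (4.5) and using (4.7) proves (5.3). $\square$

We can now verify the example of Section 1. In suitable coordinates $\mu=(1,\dots,1)$, and model $m$ keeps the first $m$ coordinates. Every $R_m$ equals $n$. The loss of model $m$ is $n+\sum_{i\le m}(\epsilon_i^2-1)$, so Doob's inequality gives $R_{\rm clair}\ge n-2\sqrt{2n}$.

The selection $m^*$ maximizes $\sum_{i\le m}(y_i^{*2}-3)$, a random walk with mean zero and finite variance. Hence $m^*/n$ converges in distribution to the arcsine law. The selections $m^\pm=m(y\pm Z)$ are unconditionally independent, and two independent arcsine variables differ by $4/\pi^2$ on average. In the notation of (3.10), $\rho_{jk}^2=2|j-k|$.

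Now $\rho_{jk}$ is the Euclidean distance between $(P_j\mu,P_j)$ and $(P_k\mu,P_k)$. The triangle inequality through $(A\mu,A)$ gives

$$U\ge\tfrac14E\rho^2_{m^+m^-}=\{2/\pi^2+o(1)\}\,n.$$

Since $H\le\log(n+1)$ and $V\le E\|y\|^2=2n$, Lemma 3 and (1.1) give

$$R(\tilde\mu)\le\{1-2/\pi^2+o(1)\}\,n,\qquad1-2/\pi^2<0.798.$$

## 6. REMARKS, DETAILS, AND PROOFS

**A. Proof of Lemma 4.** We use the soft-maximum interpolation of Chatterjee (2005), in a form for non-Gaussian processes like that of Nourdin, Peccati, and Viens (2014). Let $(\alpha,\beta)$ be either pair in the lemma, and let $g$ and $\tilde g$ be independent standard normal vectors. For $0\le u\le1$ set

$$T_m=R_{\min}-R_m+\sqrt u\,\{\sqrt2\,\ell_m(g)+2q_m(g)\}+\sqrt{1-u}\,\{\alpha\ell_m(\tilde g)+\beta q_m(\tilde g)\}.$$

Let $F(u)=E\log\sum_me^{T_m}$ and $w_m=e^{T_m}/\sum_ke^{T_k}$. Then $\Gamma(\alpha,\beta)\le F(0)$ and $F(1)\le G+\log M$.

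With $v_m(g)=P_m(2\alpha\mu+\beta g)$, we have

$$\alpha\ell_m+\beta q_m=\langle g,v_m\rangle-\operatorname{div}v_m,\qquad\nabla(\alpha\ell_m+\beta q_m)=2P_m(\alpha\mu+\beta g).$$

The same formulas hold for the pair $(\sqrt2,2)$. Gaussian integration by parts in $g$ and in $\tilde g$ therefore gives, for $0<u<1$,

$$F'(u)=\frac12E\sum_{j,k}w_jw_kY_{jk},\qquad Y_{jk}=K(\sqrt2,2;g)-K(\alpha,\beta;\tilde g).$$

Here, with $D=P_j-P_k$,

$$K(\alpha,\beta;g)=\langle D(2\alpha\mu+\beta g),D(\alpha\mu+\beta g)\rangle=2\alpha^2\|D\mu\|^2+3\alpha\beta\langle D^2\mu,g\rangle+\beta^2\|Dg\|^2.$$

For both pairs,

$$EY_{jk}=(4-2\alpha^2)\|D\mu\|^2+(4-\beta^2)\|D\|_F^2\ge\tfrac49\rho_{jk}^2.$$

View $Y_{jk}$ as a quadratic polynomial in $(g,\tilde g)$. Its linear part has squared norm at most $118\|D\mu\|^2$. Its quadratic part has operator norm at most 4 and squared Frobenius norm at most $24\|D\|_F^2$. With $t=1/150$, (3.8) gives

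$$\log Ee^{-tY_{jk}}\le\Big(-\frac{4t}9+\frac{59t^2}{1-8t}\Big)\rho_{jk}^2\le0.$$

Thus $E\max_{j,k}(-Y_{jk})\le150\log M^2$, and $F'(u)\ge-150\log M$. Integrating over $u$ finishes the proof. $\square$

**B. Lower bounds.** The following facts are known in substance (Donoho and Johnstone 1994; Juditsky, Rigollet, and Tsybakov 2008). Short proofs, with $\sigma=1$, show where Theorem 2 stands.

First, take the two coordinate axes of $\mathbb R^2$ as models, and let $\mu$ be $(b+1,b)$ or $(b,b+1)$ with $b>0$. At one of these two points, any selection rule picks the worse axis with probability at least $\Phi(-1/\sqrt2)>0.23$. Its regret there is at least $0.23(2b+1)-1$, which is unbounded in $b$. The smoothed regret in Theorem 2 is at most $53\log2$ for every $\mu$.

Second, take all $2^k$ coordinate subspaces of $\mathbb R^k$. Let the $\mu_i$ be independent, equal to 4 with probability $\eta=1/(1+e^8)$ and to 0 otherwise. The posterior mean of $\mu_i$ is at most 2 when $y_i\le4$. So every estimator has Bayes risk at least $2\eta k$, while $ER_{\min}=\eta k$. Some $\mu$ therefore has regret at least $\eta k$. Neither the order $\log M$ in (4.2) nor the order $k$ after Corollary 1 can be improved in general.

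**C. Nonnormal errors.** Suppose the $\epsilon_i$ are independent with mean zero, variance $\sigma^2$, and a known distribution. Suppose also that $\epsilon_i/\sigma$ has sub-Gaussian norm at most $K$. Draw $Z$ as an independent copy of $\epsilon$. Then Theorems 1 and 2 and Corollaries 1 and 2 remain true, with all their constants, including $c_0$ and the multiplier of $L_m$, allowed to depend on $K$. The penalty is still 3.

To see this, note that (3.3), (3.6), (3.7), and the information inequalities used only independence and the exchange of $\epsilon$ with $Z$. Replace (3.8) by the sub-Gaussian bound for linear forms and the Hanson–Wright bound (Rudelson and Vershynin 2013),

$$\log Ee^{t(\langle Z,DZ\rangle-\operatorname{tr}D)}\le C_Kt^2\|D\|_F^2\qquad(|t|\,\|D\|_{\rm op}\le c_K).$$

Lemma 2 then holds up to constants. The same two bounds and the Cauchy–Schwarz inequality give $\log Ee^{-t\|Dy\|^2}\le-t\rho_{jk}^2/2$ for a small $t$ depending on $K$. In place of Lemma 3 we obtain $U\le2V+C_KH$.

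Finally, $J$ need no longer equal $Q$. But $J=a-E\langle Z,(P-A)\mu\rangle$, so Lemma 2 gives $|J|\le C_K(\sqrt{VH}+H)$. Every remainder term in (3.3), (3.6), and (3.7) is now of this order. The remaining steps go through with new constants.

**D. Unknown variance.** Return to normal errors. Suppose that $\mu$ and all the models lie in a known subspace of dimension $p$, with $n\ge5p$. The residuals then supply four independent $\mathcal N_p(0,\sigma^2I)$ vectors, independent of the full-model fit.

Map two of them isometrically into the subspace, and use them as the perturbations $Z_1,Z_2$. Use the other two to form independent unbiased estimates $\hat\sigma_1^2,\hat\sigma_2^2$, each with $p$ degrees of freedom. In replication $b$, select with penalty $3\hat\sigma_b^2d_m$. The resulting $\tilde\mu_2^\circ$ does not involve $\sigma$, and its regret is at most $C\sigma^2(1+\log N)$ for an absolute constant $C$.

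Indeed, the proofs in Section 3 are unchanged if the rule also uses independent randomness drawn afresh in each replication. So (4.5) and (4.10) still hold. With $\sigma=1$, comparison with a best model gives

$$\bar R-4a\le R_{\min}+3E\{(1-\hat\sigma_1^2)\operatorname{tr}(P-A)\}\le R_{\min}+3\sqrt{2W}.$$

The last step uses $\operatorname{var}\hat\sigma_1^2=2/p$ and $|\operatorname{tr}(P-A)|\le\sqrt p\,\|P-A\|_F$. By Lemma 3 and (4.10), the extra term is at most $V/8+C(1+\log N)$. The term $-V/8$ in the argument for Corollary 1 absorbs its first part.

**E. Scope.** The results concern the whole fitted vector. They do not assert an improvement at each design point, or for a single focus parameter. They do not cover the pairs bootstrap or shrinkage fits such as the Lasso. The two-replication guarantee is for $\tilde\mu_B^\circ$ only, since a finite average of the refits $P_{m^*}y^*$ carries additional Monte Carlo variance.

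Our benchmark is the best single model. Competing with the best convex combination is a different problem, studied by Hansen (2007), Bellec (2018), and Peng (2026).
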